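# Satisfiability and the Required Panel Length in Two-way Grouped Network Quantile Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many periods $T$ are needed to estimate the coefficients of the two-way grouped network quantile (TGNQ) autoregression on $N$ nodes at the oracle rate $(NT)^{-1/2}$. We assume bounded degrees and data, separated and balanced groups, regular densities and designs, conditionally independent nodes, and geometric mixing within each neighborhood. With two or more latent row groups, the oracle rate is attainable for all values of the constants in these conditions if and only if $T/\log N\to\infty$, whatever the network. The cost of the column groups depends on the network. Suppose that the row groups are known, and that the network consists of disjoint copies of a fixed graph on which every labeling occurs in positive proportion. Let each node forbid one column labeling of the nodes it follows. If every such formula is satisfiable, then $T/\log N\to\infty$ is again necessary and sufficient. If some formula is unsatisfiable, a sufficiently large constant $T$ is enough. For a tree with mutual links and two column groups, the second case occurs exactly when the tree has no perfect matching.

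*Keywords:* Latent groups, Minimax lower bound, Network data, Quantile autoregression, Satisfiability.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes selected quantiles of a response and leaves the rest of its distribution unspecified. Zhu et al. (2019) adapt it to time series on a network. To allow for heterogeneity, Liu et al. (2024) introduce the TGNQ model, in which each node has a latent row group for its susceptibility and a latent column group for its influence. They recover all memberships exactly and deduce, in their Theorem 6, that the coefficient estimator is $\sqrt{NT}$-consistent and asymptotically normal. With bounded degrees, bounded data, fixed group gaps and geometric mixing, their sample size conditions reduce to $T\ge(\log N)^{1+\epsilon}$ for some $\epsilon>0$.

Exact recovery is the usual route to the oracle rate in grouped models; see Hahn and Moon (2010), Bonhomme and Manresa (2015) and Zhu et al. (2022). However, Dzemski and Okui (2020) show that the oracle rate can survive some misclassification. A lower bound for clustering therefore does not determine the panel length needed for the coefficients.

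A separate literature studies identification when $T$ is fixed. For instance, Rosen (2012) and Khan and Tamer (2026) derive identified sets for quantile panels with individual effects. Chamberlain (2022) and Bonhomme et al. (2023) show that predetermined regressors can destroy point identification. Bonhomme et al. (2025), building on Bonhomme (2012), characterize the moment conditions that remain valid under feedback. We borrow from this work the principle that identification fails when valid moment conditions are absent. These papers concern independent units, whereas a column membership is shared by all followers of a node.

Sharing can create moment conditions. Suppose that there are two column groups and that two nodes follow node $j$ and nobody else. Compute the quantile residual of the first follower as if $j$ were in group 1, and that of the second as if $j$ were in group 2. One guess is right. Under conditional independence, the product of the two centered residual signs thus has mean zero for either membership of $j$. Multiplying residuals to remove a label is familiar from Vidal et al. (2005), and Hall and Zhou (2003) use conditionally independent measurements to identify mixtures. In a network, each follower involves several labels, and the guesses must jointly cover all labelings. That is, they must form an unsatisfiable formula.

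In this work, we show that such formulas govern the required panel length. Under the conditions of Section 3.1, which include bounded degrees and mixing within each neighborhood, we obtain three results.

1. With at least two latent row groups, the oracle rate is attainable for all values of the model constants if and only if $T/\log N\to\infty$. When $T=O(\log N)$, no polynomial rate $N^{-a}$ holds for all values of the constants.
2. The same is true with known row groups, if the network consists of copies of a fixed graph that supports only satisfiable formulas.
3. With known row groups and copies of any other fixed graph, a constant number of periods suffices, provided that all labelings occur in positive proportions.

The first result shows that, for the purpose of attaining the oracle rate, the requirement $(\log N)^{1+\epsilon}$ can be lowered to $T/\log N\to\infty$ and no further. The other two give an exact criterion for when the column memberships alone impose this cost. For example, with two column groups, copies of a three-node path need a bounded panel, while copies of a triangle need $T/\log N\to\infty$. We are not aware of an earlier published lower bound of this kind, or of an earlier link between identification in network autoregression and satisfiability.

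Section 2 describes the model, the network condition and an estimator. Section 3 states the bounds, and Section 4 discusses open questions. All proofs are in the appendices.

## 2 Homogeneity Pursuit in Short Panels

### 2.1 Model and Notation

Node $i\in[N]$ follows the nodes in $\mathcal N_i\subset[N]\setminus\{i\}$, and $w_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$. We observe the network, the responses $Y_{it}$ for $0\le t\le T$, and covariates $x_{it}\in\mathbb R^p$ for $1\le t\le T$. The levels $0<\tau_1<\dots<\tau_K<1$, the dimension $p\ge1$ and the group numbers $G\ge1$, $H\ge2$ are fixed and known.

A labeling $s=(\mathbb G,\mathbb H)$ gives each node a row membership $g_i\in[G]$ and a column membership $h_i\in[H]$. Its *pattern* at node $i$ is $s_i=(g_i,(h_j)_{j\in\mathcal N_i})$. For coefficients $\psi=(\theta,\nu,\gamma)$ and a pattern $a=(g,(h_j)_{j\in\mathcal N_i})$, define
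$$
Q_{itk}(a;\psi)=\sum_{j\in\mathcal N_i}\theta_{gh_j}(\tau_k)w_{ij}Y_{j,t-1}+\nu_g(\tau_k)Y_{i,t-1}+x_{it}^\top\gamma_g(\tau_k).
$$
Let $\zeta_{it}=((Y_{j,t-1})_{j\in\mathcal N_i},Y_{i,t-1},x_{it}^\top)^\top$. The function $Q_{itk}$ is linear in $\zeta_{it}$ and in $\psi$, and we write
$$
Q_{itk}(a;\psi)=\zeta_{it}^\top b_{ik}(a;\psi)=X_{itk}(a)^\top\psi .
$$
The TGNQ model with true values $(\psi^0,s^0)$ states that
$$
P\{Y_{it}\le Q_{itk}(s_i^0;\psi^0)\mid\mathcal F_{t-1}\}=\tau_k,\qquad i\in[N],\ k\in[K].\tag{2.1}
$$
Here $(\mathcal F_t)_{t\in\mathbb Z}$ is a filtration to which $z_{it}=(Y_{it},x_{i,t+1})$ is adapted. It may contain unobserved shocks. By iterated expectations, (2.1) then also holds for the filtration generated by the data, which is the one in Liu et al. (2024).

We write $\operatorname{dist}(\psi,\psi')$ for the smallest Euclidean distance between $\psi$ and a relabeling of $\psi'$. A relabeling permutes the row labels and, separately within each row of $\theta$, the column labels. It acts in the same way at all $K$ levels.

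**Remark 1.** Separate permutations are needed in general. On a directed cycle each node has one follower. Permuting one row of $\theta$, and relabeling the nodes followed by that row group accordingly, leaves (2.1) unchanged.

### 2.2 Satisfiable Networks

A *clause* at node $i$ is a vector $a_i\in[H]^{\mathcal N_i}$. A column labeling $\mathbb H$ *violates* it if $(h_j)_{j\in\mathcal N_i}=a_i$, and *satisfies* it otherwise. A node set $S$ is *unsatisfiable* if one can choose a clause at each $i\in S$ so that every $\mathbb H$ violates at least one of them. A minimal unsatisfiable set is a *core*. A network without cores is called *$H$-satisfiable*.

For $H=2$, these are formulas in conjunctive normal form whose variable sets are prescribed and whose signs are free. For clauses on two variables, the notion is studied by Karve and Hirani (2020) and, as single-conflict coloring, by Dvořák et al. (2021).

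**Proposition 1.**

*(a) If each node can be assigned a different node that it follows, the network is $H$-satisfiable. This holds when all in-degrees and out-degrees equal the same positive number.*

*(b) If $H$ nodes follow node $j$ and nobody else, they form a core.*

*(c) A tree with mutual links and at least two nodes is $2$-satisfiable if and only if it has a perfect matching.*

*(d) Let $S$ be a core, $i\in S$, and $\widetilde{\mathbb H}$ a column labeling. There are jointly unsatisfiable clauses on $S$ of which $\widetilde{\mathbb H}$ violates only the one at $i$.*

The proof is in Appendix A. The matching argument is standard; see Tovey (1984) and Aharoni and Linial (1986).

### 2.3 Model Estimation

The estimator uses a family $\mathcal B$ of disjoint node sets, called blocks, each with one marked node. It has two versions.

- In the *plain version*, the blocks are the $N$ singletons.
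- In the *core version*, the row memberships are known and each block is a core inside one row group. The procedure is run separately on the blocks of each row group, as a model with $G=1$.

Let $T_1=\lfloor T/2\rfloor$, let $\rho_\tau$ be the check function, and let $\delta>0$ be a small constant. The degree bound $d$ and the parameter space $\Psi_L$ are defined in Section 3.1.

**Step I (node-wise fits).** For each node $i$ in a block and each $k$, let $\widehat b_{ik}$ minimize $\sum_{t=1}^{T_1}\rho_{\tau_k}(Y_{it}-\zeta_{it}^\top b)$ over $\|b\|_{\max}\le L$.

**Step II (pilot).** Choose $\widetilde\psi\in\Psi_L$ and a labeling $\widetilde s$ to minimize the number of these nodes with $\max_k\|\widehat b_{ik}-b_{ik}(\widetilde s_i;\widetilde\psi)\|>\delta$.

**Step III (moments).** Consider a block $S$ with marked node $i$. In the plain version set $a_i=\widetilde s_i$. In the core version take clauses $(a_l)_{l\in S}$ from Proposition 1(d), so that $a_i=\widetilde s_i$ and $a_l\ne\widetilde s_l$ for $l\ne i$. For $l\neq i$, let $k_l$ maximize $\|b_{lk}(a_l;\widetilde\psi)-b_{lk}(\widetilde s_l;\widetilde\psi)\|$ over $k$. Define
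$$
\Lambda_{lt}(\psi)=Q_{ltk_l}(a_l;\psi)-Q_{ltk_l}(\widetilde s_l;\psi),\qquad e_{ltk}(\psi)=I\{Y_{lt}\le Q_{ltk}(a_l;\psi)\}-\tau_k,
$$
$$
U_{St}(\psi)=\Big\{\sum_{k=1}^KX_{itk}(a_i)\,e_{itk}(\psi)\Big\}\prod_{l\in S\setminus\{i\}}\Lambda_{lt}(\widetilde\psi)\,e_{ltk_l}(\psi).\tag{2.2}
$$

**Step IV (final estimate).** Let $U(\psi)$ be the average of (2.2) over $S\in\mathcal B$ and $T_1+2\le t\le T$. Let $\widehat\psi$ minimize $\|U(\psi)\|$ over the points of the cubic lattice with spacing $(NT)^{-1/2}$ that satisfy $\|\psi-\widetilde\psi\|_{\max}\le3d\delta$.

On a core, (2.2) has mean zero at the true coefficients even when the pilot memberships are wrong. The pilot is needed only to make the moments informative.

## 3 Theoretical Properties

### 3.1 Technical Conditions

The following conditions involve constants $d$ and $L\ge1$ that do not depend on $N$ or $T$.

**Assumption 1 (Network Structure).** All in-degrees and out-degrees lie between $1$ and $d$.

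**Assumption 2 (Parameter Space).** The vector $\psi^0$ belongs to the set $\Psi_L$ of all $\psi$ with $\|\psi\|_{\max}\le L$ such that, for all $g$, all $g'\ne g$ and all $h\ne h'$,
$$
\max_k\|(\nu_g,\gamma_g)(\tau_k)-(\nu_{g'},\gamma_{g'})(\tau_k)\|\ge1/L,\qquad\max_k|\theta_{gh}(\tau_k)-\theta_{gh'}(\tau_k)|\ge1/L.
$$

**Assumption 3 (Conditional Distribution).** Given $\mathcal F_{t-1}$, the vectors $z_{1t},\dots,z_{Nt}$ are independent, and $\|z_{it}\|\le L$. The conditional density of $Y_{it}$ and its derivative are bounded by $L$. The density is at least $1/L$ at each of the $K$ quantiles in (2.1).

**Assumption 4 (Design).** For every unit vector $v$ and $\eta>0$, $P(|v^\top\zeta_{it}|\le\eta\mid\mathcal F_{t-2})\le L\eta$.

**Assumption 5 (Temporal Dependence).** The process $\{(z_{1t},\dots,z_{Nt})\}_t$ is strictly stationary. For each $i$, the process $\{(Y_{it},\zeta_{it})\}_t$ has mixing coefficients $\beta(n)\le2e^{-n/L}$.

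**Assumption 6 (Group Ratios).** For each $(g,h)$, at least $N/L$ nodes belong to row group $g$ and follow a node of column group $h$.

For a given network, $\mathcal P_N(L)$ denotes the class of models, each consisting of a law and values $(\psi^0,s^0)$, that satisfy (2.1) and Assumptions 2–6. Suppose that the network consists of disjoint copies of a graph $\Gamma$ with $m$ nodes. Then $\mathcal P_N^*(L)$ denotes the subclass in which each of the $(GH)^m$ labelings of $\Gamma$ occurs on at least $N/L$ copies.

Assumptions 1–4 and 6 strengthen the corresponding conditions of Liu et al. (2024), and a smaller class makes a lower bound stronger. The difference in Assumption 5 matters. Their Assumption 7 states tail and mixing bounds for the stacked vector of all nodes. With constants free of $N$, it would exclude an intercept, since the all-ones vector has sub-Weibull norm $\sqrt N$. It would also exclude $N$ independent copies of a Gaussian AR(1) series with nonzero coefficient, whose joint $\beta(n)$ tends to one as $N$ grows. We therefore impose these bounds on each neighborhood. Our lower bounds are not claimed under mixing of the whole vector with constants free of $N$.

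### 3.2 Lower Bounds

We begin with the row memberships.

**Theorem 1.** *Let $G\ge2$. For every $\kappa>0$ there are $L,c>0$ such that, for every sequence of networks satisfying Assumption 1 and every sequence $T=T_N\ge1$,*
$$
\liminf_{N\to\infty}\ \inf_{\widehat\psi}\ \sup_{\mathcal P_N(L)}P\{\operatorname{dist}(\widehat\psi,\psi^0)\ge ce^{-\kappa T}\}\ge\frac12.\tag{3.1}
$$
*This holds even if the estimator is given the column memberships.*

The next theorem concerns the column memberships.

**Theorem 2.** *Let $G\ge1$, and let the network consist of disjoint copies of a fixed $H$-satisfiable graph $\Gamma$ that satisfies Assumption 1. For every $\kappa>0$ there are $L,c>0$ such that (3.1) holds over $\mathcal P_N^*(L)$ for every sequence $T=T_N\ge1$. This holds even if the estimator is given the row memberships and all coefficients except one network effect.*

Both proofs are in Appendix B. The bounds do not decrease with $N$, and they hold for any fixed number of quantile levels. They come from two parameter values that produce exactly the same distribution of the data once the unknown memberships are drawn at random. The construction uses the fact that (2.1) restricts only $K$ quantiles. The rest of the conditional distribution is allowed to depend, very weakly, on about $T$ lags.

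### 3.3 Convergence Rates

We next show that the exponential term is attainable up to the constant in the exponent, and that cores remove it.

**Theorem 3.** *Fix $d$, $L$ and $m$. There are $\delta,c,T_0>0$ such that the following hold under Assumption 1, as $N\to\infty$, for every sequence $T=T_N\ge T_0$.*

*(a) Uniformly over $\mathcal P_N(L)$, the plain version satisfies*
$$\operatorname{dist}(\widehat\psi,\psi^0)=O_p\{(NT)^{-1/2}+e^{-cT}\}.$$

*(b) Suppose that the row memberships are known and that the blocks are cores of size at most $m$, each inside one row group. Uniformly over the models in $\mathcal P_N(L)$ for which Assumption 6 holds with only marked nodes counted, the core version satisfies*
$$\operatorname{dist}(\widehat\psi,\psi^0)=O_p\{(NT)^{-1/2}\}.$$

The proof, in Appendix C, does not use Assumption 5. Part (b) allows $T$ to stay fixed, and it applies to connected networks that contain enough cores.

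### 3.4 The Required Panel Length

Call a sequence $T=T_N$ *adequate* if, for every $L$, some estimator has error $O_p\{(NT)^{-1/2}\}$ uniformly over the class with constant $L$. The estimator may depend on $L$.

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(a) Let $G\ge2$, with unknown row memberships and classes $\mathcal P_N(L)$. For every sequence of networks, $T$ is adequate if and only if $T/\log N\to\infty$.*

*(b) Let the network consist of disjoint copies of a fixed graph $\Gamma$, with known row memberships and classes $\mathcal P_N^*(L)$. If $\Gamma$ is $H$-satisfiable, then $T$ is adequate if and only if $T/\log N\to\infty$. Otherwise every sequence $T\to\infty$ is adequate, and for each $L$ a sufficiently large constant $T$ gives the oracle rate.*

For clustering, Liu et al. (2024) find the column memberships harder than the row memberships. For the panel length needed to estimate the coefficients, the order can be reversed. A row membership enters the quantiles of one node only, so no other node can cover a wrong guess about it. A column membership enters the quantiles of all its followers.

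## 4 Conclusion

Under Assumptions 1–6, latent row groups make $T/\log N\to\infty$ the exact requirement for the oracle rate in the sense of Section 3.4. On copies of a fixed graph, latent column groups impose the same requirement exactly when the graph is satisfiable. Several questions remain open. Theorem 2 does not cover large connected satisfiable networks, where formulas of growing size may give intermediate rates. We do not find the best constant in the exponent for a given $L$. Finally, Theorem 3 gives rates only, and we have not studied the limit distribution or the computational cost of the estimator.

## Appendix A: Proof of Proposition 1

(a) Let $\sigma(i)\in\mathcal N_i$ be distinct nodes. Given clauses $(a_i)$, choose $h_{\sigma(i)}$ different from the $\sigma(i)$th entry of $a_i$. This satisfies every clause. In a regular network, $\sigma$ exists by Hall's theorem.

(b) The $H$ clauses can forbid all $H$ values of $h_j$, and fewer clauses cannot.

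(c) A perfect matching gives a map $\sigma$ as in (a). Conversely, such a $\sigma$ is a permutation whose cycles, in a tree, all have length two, so it is a perfect matching.

If there is no perfect matching, Hall's theorem therefore gives a minimal set $S$ with $|\mathcal N(S)|<|S|$, where $\mathcal N(S)=\bigcup_{i\in S}\mathcal N_i$. By minimality, $|\mathcal N(S)|=|S|-1$ and each $j\in\mathcal N(S)$ has at least two followers in $S$. The bipartite incidence graph between $S$ and a disjoint copy of $\mathcal N(S)$ is a forest, since a cycle would give a closed non-backtracking walk in the tree. It thus has at most $2|\mathcal N(S)|$ edges, so each $j$ has exactly two followers in $S$. Give $j$ the entry 1 in one of their clauses and the entry 2 in the other. Each $h_j$ differs from exactly one of these entries. Any labeling therefore satisfies at most $|\mathcal N(S)|<|S|$ clauses.

(d) Take jointly unsatisfiable clauses on $S$. By minimality, some $\mathbb H^*$ satisfies those on $S\setminus\{i\}$, and it must violate the one at $i$. For each $j$, interchange the values $h_j^*$ and $\widetilde h_j$ in the $j$th entry of every clause that involves $j$. The new clauses have the stated properties. ∎

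## Appendix B: Proofs of the Lower Bounds

### B.1 Observationally Equivalent Stationary Processes

Let $f_0$ be a smooth density that is positive on a bounded open interval and zero elsewhere. Assume that it equals a constant $\bar f$ on an open interval $J$ containing its $\tau_k$-quantiles $\xi_1<\dots<\xi_K$. A slightly smoothed uniform density on any interval has these properties. Put $\mathcal Y=(\operatorname{supp}f_0)^m$.

Let $\Sigma,\mathcal A_1,\dots,\mathcal A_m$ be finite sets with maps $s\mapsto s_i$ from $\Sigma$ to $\mathcal A_i$. Assume that
$$
\text{for each }\mathbf a\in\textstyle\prod_i\mathcal A_i\text{ there is }s(\mathbf a)\in\Sigma\text{ with }s(\mathbf a)_i\ne a_i\text{ for all }i.\tag{B.1}
$$

**Lemma 1.** *For each $\kappa>0$ there is $\Delta>0$, depending only on $\kappa$, $m$, $f_0$ and the quantile levels, with the following property. Let the functions $q_{ik}(a,y;\psi)$, $a\in\mathcal A_i$, be continuous in $y\in\mathcal Y$ and Lipschitz in $\psi$ uniformly in $y$. Suppose that, for some $\psi^*$ and each $(i,k)$, the sets $q_{ik}(a,\mathcal Y;\psi^*)$, $a\in\mathcal A_i$, lie in disjoint compact subintervals of $(\xi_k-\Delta,\xi_k+\Delta)$.*

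*Then there are $c,L>0$ such that, for all $T\ge1$, $\|\psi-\psi^*\|\le ce^{-\kappa T}$ and $s\in\Sigma$, there is a stationary $\mathcal Y$-valued process $(y_t)$ with law $\mathsf P_s^\psi$, adapted to a filtration $(\mathcal F_t)$, for which:*

*(i) given $\mathcal F_{t-1}$, the coordinates $y_{it}$ are independent, have $\tau_k$-quantiles $q_{ik}(s_i,y_{t-1};\psi)$, and obey the density bounds of Assumption 3;*

*(ii) $\beta(n)\le Le^{-n/L}$;*

*(iii) the law of $(y_0,\dots,y_T)$ under $|\Sigma|^{-1}\sum_s\mathsf P_s^\psi$ does not depend on $\psi$.*

**Proof.** Put $\kappa_0=\kappa/4$, $\epsilon=\|\psi-\psi^*\|$ and $\mathbf f=f_0^{\otimes m}$. All densities are considered on the set where $\mathbf f>0$. Constants $C$ do not depend on $T$, on $\psi$, or on the sufficiently small constant $c$.

*Step 1: reference chains.* Fix smooth functions $\Phi_k$ with compact support in $J$, equal to one near $\xi_k$ and to zero near the other $\xi_{k'}$. Define
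$$
p_i^\psi(\cdot\mid a,y)=f_0-\bar f\sum_k\{q_{ik}(a,y;\psi)-\xi_k\}\Phi_k',\qquad p_s^\psi(\cdot\mid y)=\bigotimes_{i=1}^m p_i^\psi(\cdot\mid s_i,y).
$$
Suppose that $\Delta$ is small and all $q_{ik}$ lie in $J_k=[\xi_k-\Delta,\xi_k+\Delta]$. Then $p_i^\psi/f_0=1+O(\Delta)$, and the distribution function of $p_i^\psi$ at $x\in J_k$ is $\tau_k+\bar f(x-q_{ik})$. Its $\tau_k$-quantile is therefore $q_{ik}$.

We also need a smooth density $u$ that vanishes on every $J_k$ and has mass $\tau_k$ to the left of $\xi_k$. To obtain it, cut $f_0$ off smoothly within distance $2\Delta$ of each $\xi_k$, and rescale on each of the $K+1$ intervals determined by the $\xi_k$. Then $u\le\{1+O(\Delta)\}f_0$. Write $\mathbf u=u^{\otimes m}$, and fix $\Delta$ so that
$$
p_i^\psi\ge f_0/2,\qquad e^{-\kappa_0}\mathbf f\le p_s^\psi\le e^{\kappa_0}\mathbf f,\qquad\mathbf u\le e^{\kappa_0}\mathbf f.\tag{B.2}
$$

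By (B.2), the kernel $p_s^\psi$ contracts $L^1$ distances between densities by the factor $1-e^{-\kappa_0}$. It has a stationary density $\mu_s^\psi$, which lies between $e^{-\kappa_0}\mathbf f$ and $e^{\kappa_0}\mathbf f$. The identity $\mu-\mu^*=(\mu-\mu^*)p+\mu^*(p-p^*)$ gives first $\|\mu_s^\psi-\mu_s^{\psi^*}\|_1\le C\epsilon$ and then $|\mu_s^\psi-\mu_s^{\psi^*}|\le C\epsilon\mathbf f$.

Let $P_{s,r}^\psi$ be the stationary density of $(y_0,\dots,y_r)$, and let $\mathbf f_r=\mathbf f^{\otimes(r+1)}$. Telescoping gives
$$
E_r:=\sum_s(P_{s,r}^{\psi^*}-P_{s,r}^\psi),\qquad|E_r|\le C\epsilon(r+1)e^{\kappa_0r}\mathbf f_r.\tag{B.3}
$$
Integrating $E_r$ over its first or its last argument gives $E_{r-1}$, and $\int E_0=0$.

*Step 2: a decomposition from satisfiability.* For small $c$, the values $q_{ik}(a,y;\psi)$ lie in fixed compact intervals $I_{ika}\subset J_k$ that are disjoint as $(k,a)$ varies. Choose smooth functions $\Phi_{ika}$ with compact support in $J$, equal to one on $I_{ika}$ and to zero on the other intervals of node $i$. Let $\mathcal V$ be the span of $f_0$, $u$, the $\Phi_k'$ and the $\Phi_{ika}'$. This is a fixed finite-dimensional space. We give $\mathcal V^{\otimes m}$ the norm $\sup|v|/\mathbf f$.

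For a given $y$, define functionals on $\mathcal V$ and subspaces of $\mathcal V$ by
$$
\ell_{ika}(v)=\int_{-\infty}^{q_{ik}(a,y;\psi)}v-\tau_k\int v,\qquad\mathcal L_{ia}=\bigcap_k\ker\ell_{ika}.
$$
Put $\mathcal L_s(y)=\bigotimes_i\mathcal L_{is_i}$. Both $p_s^\psi(\cdot\mid y)$ and $\mathbf u$ belong to $\mathcal L_s(y)$. Also, $\ell_{ika}(\Phi'_{ik'a'})$ is one if $(k,a)=(k',a')$ and zero otherwise. Set
$$
\Pi_{ia}v=\sum_k\ell_{ika}(v)\Phi_{ika}'+\frac1{|\mathcal A_i|}\Big\{v-\sum_{k,a'}\ell_{ika'}(v)\Phi_{ika'}'\Big\}.
$$
Then $\sum_a\Pi_{ia}$ is the identity, $\int\Pi_{ia}v=|\mathcal A_i|^{-1}\int v$, and $\Pi_{ia}v\in\mathcal L_{ia'}$ for every $a'\ne a$. Using (B.1), define
$$
R_s(y)=\sum_{\mathbf a:\,s(\mathbf a)=s}\ \bigotimes_{i=1}^m\Pi_{ia_i}.
$$
These operators are bounded uniformly in $(y,\psi)$ and sum to the identity on $\mathcal V^{\otimes m}$. They preserve the property of having integral zero, and $R_s(y)$ maps into $\mathcal L_s(y)$.

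*Step 3: a stationary correction.* For $r\ge1$, the function $E_r(y_0,\dots,y_{r-1},\cdot)-E_{r-1}(y_0,\dots,y_{r-1})\mathbf u$ lies in $\mathcal V^{\otimes m}$ and has integral zero. Let $A_{s,r}(y_0,\dots,y_{r-1},\cdot)$ be its image under $R_s(y_{r-1})$. Define
$$
D_{s,0}(y)=\int A_{s,1}(y_0,y)\,dy_0,\qquad D_{s,r}=D_{s,r-1}(y_0,\dots,y_{r-1})\,\mathbf u(y_r)+A_{s,r}.
$$
These functions have four properties.

1. We have $\sum_sD_{s,r}=E_r$. This follows by induction from $\sum_sA_{s,r}=E_r-E_{r-1}\mathbf u$ and $\int E_0=0$.
2. We have $\int D_{s,0}=0$ and $\int D_{s,r}\,dy_r=D_{s,r-1}$, because $A_{s,r}$ integrates to zero in $y_r$.
3. We have $\int D_{s,r}\,dy_0=D_{s,r-1}(y_1,\dots,y_r)$. For $r=1$ this follows from the definition of $D_{s,0}$ and $\int D_{s,0}=0$. For $r\ge2$ the operator $R_s(y_{r-1})$ does not involve $y_0$. Hence $\int A_{s,r}\,dy_0=A_{s,r-1}(y_1,\dots,y_r)$, and induction applies.
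4. For $r\ge1$, the function $y_r\mapsto D_{s,r}$ belongs to $\mathcal L_s(y_{r-1})$.

By (B.2) and (B.3), $|D_{s,r}|\le C\epsilon(r+1)^2e^{\kappa_0r}\mathbf f_r$. For $r\le T$ this gives
$$
|D_{s,r}|/P_{s,r}^\psi\le C\epsilon e^{3\kappa_0T}\le Cce^{-\kappa_0T}.
$$
For small $c$, the functions $\widetilde P_{s,r}=P_{s,r}^\psi+D_{s,r}$, $r\le T$, are thus positive probability densities. By properties 2 and 3, $\widetilde p_s=\widetilde P_{s,T}/\widetilde P_{s,T-1}$ is a Markov kernel of order $T$ with invariant density $\widetilde P_{s,T-1}$. Let $\mathsf P_s^\psi$ be the law of the corresponding stationary chain.

Property 1 gives $\sum_s\widetilde P_{s,T}=\sum_sP_{s,T}^{\psi^*}$, which proves (iii). For a history with last value $y$, property 4 and the last display give
$$
\widetilde p_s\in\mathcal L_s(y),\qquad|\widetilde p_s-p_s^\psi(\cdot\mid y)|\le\delta_T\mathbf f,\qquad\delta_T=Cce^{-\kappa_0T}.\tag{B.4}
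$$

*Step 4: conditional independence.* Fix a history and write $p_i=p_i^\psi(\cdot\mid s_i,y)$. For $v\in\mathcal V$, let
$$
M_iv=v-\Big(\int v\Big)p_i-\sum_k\ell_{iks_i}(v)\Phi'_{iks_i}.
$$
Then $M_iv$ lies in $\mathcal L_{is_i}$ and has integral zero. The map $v\mapsto(\int v)p_i+M_iv$ is the identity on $\mathcal L_{is_i}$.

Expand $\widetilde p_s-p_s^\psi$ in a fixed tensor basis of $\mathcal V^{\otimes m}$, apply these maps in all coordinates, and multiply out. The terms containing no $M_i$ sum to zero, because $\int(\widetilde p_s-p_s^\psi)=0$. We obtain
$$
\widetilde p_s-p_s^\psi=\sum_{\omega=1}^{n_0}\lambda_\omega\prod_{i\in O_\omega}v_{\omega i}\prod_{i\notin O_\omega}p_i .
$$
Here $n_0$ and the nonempty sets $O_\omega\subset[m]$ are fixed, and $|\lambda_\omega|\le C\delta_T$. Each $v_{\omega i}$ lies in $\mathcal L_{is_i}$, has integral zero, and satisfies $|v_{\omega i}|\le Cf_0$. All terms are measurable in the history.

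Draw $\omega$ uniformly. Then draw signs $(\sigma_i)_{i\in O_\omega}$ uniformly, subject to their product being the sign of $\lambda_\omega$ (taken as $1$ if $\lambda_\omega=0$). Generate the coordinates independently, with densities
$$
p_i+\sigma_i|n_0\lambda_\omega|^{1/|O_\omega|}v_{\omega i}\quad(i\in O_\omega),\qquad p_i\quad(i\notin O_\omega).
$$
Products of the signs over nonempty proper subsets of $O_\omega$ have mean zero, so the average joint density is $\widetilde p_s$. For small $c$, each factor is a density in $\mathcal L_{is_i}$ that is at least $f_0/4$ and lies in a fixed bounded subset of $\mathcal V$. It therefore has the required quantiles and density bounds. Drive the draws at time $t$ by a fresh uniform variable, and include that variable in $\mathcal F_{t-1}$. This proves (i).

*Step 5: mixing.* Run two copies of the chain from arbitrary histories, coupling each transition maximally. Let $j$ be the number of most recent consecutive times at which they agree, and put $V=e^{-\kappa_0j}I(j<T)$.

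- If $j=0$, they agree at the next time with probability at least $e^{-\kappa_0}/2$, by (B.2) and (B.4). The next value of $V$ has mean at most $1-e^{-\kappa_0}(1-e^{-\kappa_0})/2$.
- If $1\le j<T$, they disagree at the next time with probability at most $\delta_T$. The next value of $V$ has mean at most $(e^{-\kappa_0}+Cc)V$.
- If $j\ge T$, they agree forever.

For small $c$, the mean of $V$ thus contracts by a factor below one that does not depend on $T$. The probability of disagreement at time $n$ is at most the mean of $V$ at that time. Summing over all times from $n$ onward proves (ii). ∎

### B.2 Proofs of Theorems 1 and 2

In both constructions the first covariate is a constant that is at least one. If $p>1$, the others are independent uniform variables with zero coefficients.

Assumption 4 then follows from Assumption 3. Given $\mathcal F_{t-2}$, the nonconstant entries of $\zeta_{it}$ are independent and bounded, with bounded densities. If the unit vector $v$ puts weight above a small fixed threshold on one of them, then $v^\top\zeta_{it}$ has a bounded density. Otherwise $|v^\top\zeta_{it}|\ge1/2$. For Assumption 5, note that $\beta(n)\le\min(1,Ce^{-n/C})$ implies $\beta(n)\le2e^{-n/L}$ for large $L$.

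**Proof of Theorem 1.** Choose $\lfloor N/(2d+1)\rfloor$ nodes with no links among them, and divide them evenly among the column groups $2,\dots,H$. Put all other nodes in column group 1. By Assumption 1, each column group is followed by a fraction of the nodes that is bounded away from zero. Set the first covariate to one, $\nu_g(\tau_k)=0$ and $\theta_{gh}(\tau_k)=(h-1)/H$. The matrix $B$ with entries $w_{ij}(h_j-1)/H$ for $j\in\mathcal N_i$, and zero otherwise, satisfies $B^2=0$.

Apply Lemma 1 with $m=1$, $\Sigma=\mathcal A_1=[G]$, and $T+1$ in place of $T$. Let $q_{1k}(g,y;\psi)$ be the intercept of row group $g$ at level $\tau_k$. Under $\psi^*$, set it to $\xi_k+\alpha g$ with $0<\alpha<\Delta/G$. Condition (B.1) holds because $G\ge2$. Let $\psi'$ differ from $\psi^*$ by $\epsilon=ce^{-\kappa(T+1)}$ in one intercept. For small $c$, $\operatorname{dist}(\psi^*,\psi')=\epsilon$.

For $\psi\in\{\psi^*,\psi'\}$, take independent processes $(\varepsilon_{it})_t$ with laws $\mathsf P_{g_i}^\psi$, together with their joint filtration. Put $Y_t=\varepsilon_t+B\varepsilon_{t-1}$. Since $B^2=0$, we have $Y_t=BY_{t-1}+\varepsilon_t$, so (2.1) and Assumptions 2–4 hold for large $L$. The vector $(Y_{it},\zeta_{it})$ involves at most $1+d+d^2$ of these processes, at times $t-2$, $t-1$ and $t$. Mixing coefficients of independent processes are subadditive, so Assumption 5 holds.

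Now draw the $g_i$ independently and uniformly. The observed responses are a function of $\varepsilon_{-1},\dots,\varepsilon_T$, and this function involves neither the intercepts nor the $g_i$. By Lemma 1(iii), the data have the same law under $\psi^*$ and $\psi'$.

An estimate cannot be at distance less than $\epsilon/2$ from both parameters. For one of them, the error is therefore at least $\epsilon/2$ with probability at least $1/2$, on average over the memberships. For large $L$, the memberships that violate Assumption 6 have probability $o(1)$. This proves (3.1). ∎

**Proof of Theorem 2.** Number the nodes of $\Gamma$ by $1,\dots,m$. In each copy, give node $i$ the first covariate $H^i$ and write $Y_{it}=H^iy_{it}$. Below, $\gamma_g$ denotes the coefficient of this covariate. Fix the row memberships $(g_1,\dots,g_m)$ of a copy. Take $\Sigma=[H]^m$ and $\mathcal A_i=[H]^{\mathcal N_i}$, with the restriction maps. Then (B.1) is exactly the $H$-satisfiability of $\Gamma$. Model (2.1) requires $y_{it}$ to have the quantiles
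$$
q_{ik}(a,y;\psi)=\gamma_{g_i}(\tau_k)+\nu_{g_i}(\tau_k)y_i+\sum_{j\in\mathcal N_i}w_{ij}\theta_{g_ia_j}(\tau_k)H^{j-i}y_j .
$$

The numbers $\sum_{j\in\mathcal N_i}a_jH^j$ are distinct for distinct $a\in\mathcal A_i$. Choose $f_0$ supported so close to one that, for each $i$, the ranges of $y\mapsto\sum_{j\in\mathcal N_i}a_jH^jy_j$ on $\mathcal Y$ are disjoint. Obtain $\Delta$ from Lemma 1, and define $\psi^*$ by
$$
\theta_{gh}(\tau_k)=\alpha h,\qquad\nu_g(\tau_k)=0,\qquad\gamma_g(\tau_k)=\xi_k+\alpha g.
$$
For small $\alpha>0$, the hypotheses of Lemma 1 hold for each of the $G^m$ row labelings. Use the smallest $c$ and the largest $L$ among them. Let $\psi'$ differ from $\psi^*$ by $\epsilon=ce^{-\kappa T}$ in $\theta_{11}(\tau_1)$. For small $c$, $\operatorname{dist}(\psi^*,\psi')=\epsilon$.

Assign the $G^m$ row labelings evenly to the copies. Draw the column labelings independently and uniformly, and run the processes of Lemma 1 independently across copies. For large $L$, the resulting model belongs to $\mathcal P_N^*(L)$ with probability $1-o(1)$. By Lemma 1(iii), the data have the same law under $\psi^*$ and $\psi'$. The last paragraph of the previous proof completes the argument. ∎

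## Appendix C: Proofs of the Upper Bounds

Write $\mathbb E_t$ for expectation given $\mathcal F_t$, and $F_{it}$ for the distribution function of $Y_{it}$ given $\mathcal F_{t-1}$. For $x$ in any fixed bounded set, Assumption 3 and the monotonicity of $F_{it}$ give
$$
cx^2\le x\big[F_{it}\{Q_{itk}(s_i^0;\psi^0)+x\}-\tau_k\big]\le Lx^2.\tag{C.1}
$$
The next lemma combines Hoeffding's lemma with the coloring argument of Janson (2004).

**Lemma 2.** *Let $V_1,\dots,V_n$ be node sets, each meeting at most $\chi-1$ of the others. For $j\le n$ and $t$ in a set of $n'$ consecutive times, let $Z_{jt}$ be a function of $(z_{it})_{i\in V_j}$ and of $\mathcal F_{t-1}$-measurable quantities, with $|Z_{jt}|\le A$. Then the average of $Z_{jt}-\mathbb E_{t-1}Z_{jt}$ exceeds $Ax$ in absolute value with probability at most $2\exp\{-nn'x^2/(2\chi)\}$. This also holds conditionally on the past before these times.*

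**Proof.** Split the sets into $\chi$ classes of disjoint sets. Hölder's inequality across classes, conditional independence within classes and Hoeffding's lemma give
$$
\mathbb E_{t-1}\exp\Big\{\lambda\sum_j(Z_{jt}-\mathbb E_{t-1}Z_{jt})\Big\}\le\exp(\chi n\lambda^2A^2/2).
$$
Iterate over $t$ and apply Markov's inequality. ∎

In all applications below, $\chi$ is bounded in terms of $d$ and $m$.

**Proof of Theorem 3.** In part (b) we treat one row group at a time. In both parts the number of blocks lies between $N/L$ and $N$.

*Step 1: few node-wise fits fail.* Put $b_{ik}^0=b_{ik}(s_i^0;\psi^0)$. Say that node $i$ *fails* if $\|\widehat b_{ik}-b_{ik}^0\|>\delta$ for some $k$. Let
$$
Z_{itk}(b)=\rho_{\tau_k}(Y_{it}-\zeta_{it}^\top b)-\rho_{\tau_k}(Y_{it}-\zeta_{it}^\top b_{ik}^0).
$$
Integrating (C.1) gives $\mathbb E_{t-1}Z_{itk}(b)\ge c\{\zeta_{it}^\top(b-b_{ik}^0)\}^2$. By Assumption 4, the right side has conditional mean at least $c'\|b-b_{ik}^0\|^2$ given $\mathcal F_{t-2}$.

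Fix a node set $\mathcal J$ and pairs $(k_i,b_i)_{i\in\mathcal J}$ with $\|b_i\|_{\max}\le L$ and $\|b_i-b^0_{ik_i}\|\ge\delta$. Apply Lemma 2 to $Z_{itk_i}(b_i)$ and, one period earlier, to $\{\zeta_{it}^\top(b_i-b^0_{ik_i})\}^2$. The average of $Z_{itk_i}(b_i)$ over $i\in\mathcal J$ and $t\le T_1$ then exceeds $c'\delta^2/2$, except with probability at most $4e^{-c_1T|\mathcal J|}$. Here $c_1>0$ depends on $\delta$.

At a failing node, $\sum_tZ_{itk}(\widehat b_{ik})\le0$ for the level $k$ at which it fails. Since $Z_{itk}$ is Lipschitz, the time average is at most $c'\delta^2/2$ at some point of a net of bounded size in $\{b:\|b\|_{\max}\le L,\ \|b-b_{ik}^0\|\ge\delta\}$. A union bound over the nets gives
$$
P(\text{all nodes of }\mathcal J\text{ fail})\le(C_1e^{-c_1T})^{|\mathcal J|}.
$$

Put $\varrho=e^{-c_1T/2}$ and $n=\lceil N\varrho\rceil$. For large $T_0$, the probability of at least $n$ failures is at most
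$$
(eN/n)^n(C_1e^{-c_1T})^n\le e^{-c_1Tn/4}.
$$
This tends to zero, because $Tn\to\infty$ for every sequence $T\ge T_0$. From now on, assume that fewer than $N\varrho$ nodes fail.

*Step 2: the pilot.* Call a node *good* if, for all $k$, $\widehat b_{ik}$ is within $\delta$ of both $b_{ik}^0$ and $b_{ik}(\widetilde s_i;\widetilde\psi)$. Call a block good if all its nodes are good. The truth is a candidate in Step II, so at most $2N\varrho$ blocks are not good. For large $T_0$, each pair $(g,h)$ is therefore represented, in the sense of Assumption 6, by the marked nodes of at least $N/(2L)$ good blocks.

At a good node, the fitted and true values of $(\nu,\gamma)$ differ by at most $2\delta$, and the network effects differ by at most $2d\delta$. Take $4d\delta<1/L$. Since $\psi^0,\widetilde\psi\in\Psi_L$, this closeness defines a bijection between true and fitted row labels. Within each row it also defines a bijection between column labels. Relabel $\psi^0$ and the true patterns accordingly. Then
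$$
\|\widetilde\psi-\psi^0\|_{\max}\le2d\delta,\qquad\widetilde s_i=s_i^0\ \text{at all good nodes}.\tag{C.2}
$$
In part (b) there is only one row, so the relabeled true patterns still come from one column labeling.

We now condition on $\mathcal F_{T_1}$. The constants below, apart from $c_1$, do not depend on the small number $\delta$.

*Step 3: bias.* For $\psi$ in the search region, write $v=\psi-\psi^0$. Let $\bar U_{St}=\mathbb E_{t-1}U_{St}$, with average $\bar U$. By conditional independence, $\bar U_{St}$ is (2.2) with each $e_{ltk}(\psi)$ replaced by $\bar e_{ltk}(\psi)=F_{lt}\{Q_{ltk}(a_l;\psi)\}-\tau_k$. It is bounded and Lipschitz in $\psi$.

If $a_l=s_l^0$ for some $l\in S$, then $\bar U_{St}(\psi^0)=0$. This condition holds on every good block. In part (b) it holds on *every* block, because the true labeling violates some clause. Let $\varrho_*=\varrho$ in part (a) and $\varrho_*=0$ in part (b). Then
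$$
\|\bar U(\psi)\|\le C\|v\|+C\varrho_*.\tag{C.3}
$$

*Step 4: the moments are informative.* Consider a good block with marked node $i$. By (C.1),
$$
c\sum_k\{X_{itk}(a_i)^\top v\}^2\le\sum_k\{X_{itk}(a_i)^\top v\}\,\bar e_{itk}(\psi)\le C\|v\|^2.
$$
For $l\ne i$, (C.1) also gives $\Lambda_{lt}(\psi^0)\bar e_{ltk_l}(\psi^0)\ge c\Lambda_{lt}(\psi^0)^2$. By (C.2), the left side differs from $\Lambda_{lt}(\widetilde\psi)\bar e_{ltk_l}(\psi)$ by at most $C\delta$. Hence
$$
v^\top\bar U_{St}(\psi)\ge cW_{St}(v)-C\delta\|v\|^2,\qquad W_{St}(v)=\sum_k\{X_{itk}(a_i)^\top v\}^2\prod_{l\ne i}\Lambda_{lt}(\psi^0)^2 .
$$

Each $\Lambda_{lt}(\psi^0)$ is a linear form in $\zeta_{lt}$. By the choice of $k_l$ and (C.2), its coefficient vector has norm at least $1/(2dL)$ when $\delta$ is small. By Assumption 4 and a union bound, any $m$ or fewer linear forms in the regressors are all at least $1/(2mL)$ times their norms in absolute value, with conditional probability at least $1/2$. Therefore
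$$
\mathbb E_{t-2}W_{St}(v)\ge c\sum_k\|b_{ik}(s_i^0;v)\|^2.
$$
Every pair $(g,h)$ is represented by at least $N/(2L)$ good blocks, so the average of the right side over good blocks is at least $2c_2\|v\|^2$ for some $c_2>0$.

Apply Lemma 2, one period earlier, with $A=C\|v\|^2$. The average of $W_{St}(v)$ over good blocks and times is at least $c_2\|v\|^2$, except with probability $2e^{-cNT}$. The number of lattice points is polynomial in $NT$, so with probability tending to one this holds at all of them.

The remaining blocks contribute at least $-C\varrho\|v\|^2-C\varrho_*\|v\|$ to $v^\top\bar U(\psi)$, by Step 3. Choose first $\delta$ small and then $T_0$ large. For some $c_3>0$ and all lattice points in the search region,
$$
\|\bar U(\psi)\|\ge2c_3\|v\|-C\varrho_*.\tag{C.4}
$$

*Step 5: sampling error.* Put $r_{NT}=(NT)^{-1/2}$. For $x\ge1$ and each lattice point, Lemma 2 applied to each coordinate gives
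$$
P\{\|U(\psi)-\bar U(\psi)\|>xr_{NT}+c_3\|v\|\}\le C\exp\{-c(x^2+\|v\|^2/r_{NT}^2)\}.
$$
The lattice has spacing $r_{NT}$ and fixed dimension, so these bounds sum to at most $Ce^{-cx^2}$. For large $N$, the lattice point $\psi^\circ$ nearest to $\psi^0$ lies in the search region, by (C.2). Outside the exceptional events, (C.3) and (C.4) give
$$
c_3\|\widehat\psi-\psi^0\|-xr_{NT}-C\varrho_*\le\|U(\widehat\psi)\|\le\|U(\psi^\circ)\|\le C(xr_{NT}+\varrho_*).
$$
Thus $\|\widehat\psi-\psi^0\|=O_p(r_{NT}+\varrho_*)$, uniformly over the class. This proves both parts. ∎

**Proof of Theorem 4.** If $T/\log N\to\infty$, then $e^{-cT}=o\{(NT)^{-1/2}\}$ for every $c>0$, and Theorem 3(a) shows that $T$ is adequate.

Otherwise $T\le A\log N$ along a subsequence, for some $A>0$. Given $a>0$, take $\kappa=a/(2A)$ in Theorem 1 for part (a), and in Theorem 2 for the satisfiable case of part (b). Along the subsequence, every estimator has error at least $cN^{-a/2}$ with worst-case probability at least $1/2-o(1)$. No estimator therefore has uniform rate $N^{-a}$. The case $a=1/2$ shows that $T$ is not adequate.

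Finally, suppose that $\Gamma$ has a core, and mark one of its nodes. Use as blocks those copies of the core that lie inside one row group. By the definition of $\mathcal P_N^*(L)$, the marked nodes satisfy Assumption 6. Theorem 3(b) then gives the oracle rate for all $T\ge T_0$. ∎
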